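# Mutual information, small subfamilies and the limits of pairwise bounds on cumulative relative entropy risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ independent observations from an unknown member of a dominated family $\{P_\theta\}$ are predicted one after another under relative entropy loss. Haussler and Opper bounded the cumulative risk from both sides using distances between pairs of distributions. We ask how accurate any bound can be if it examines only $k$ distributions at a time. Equivalently, how far apart can the risks of two families be when their corresponding $k$-point subfamilies are equivalent experiments?

If the $(1+\lambda)$-affinities to a reference distribution are bounded by a fixed constant greater than 1, the largest ratio of the two risks, each increased by 1, is asymptotic to $\max\{1,(1+1/\lambda)(\log n)/c_k\}$, uniformly in $k\ge2$. Here $c_2=1$ and $c_k\sim2\log k$. For every fixed $k$ and $\alpha>0$, there are two such families with Hellinger entropy of order $\varepsilon^{-\alpha}$ and with risks of orders $n^{\alpha/(\alpha+2)}$ and $(n\log n)^{\alpha/(\alpha+2)}$. Thus the logarithmic gap left by Haussler and Opper cannot be closed. We also find the best constant in their upper rate. If likelihood ratios are bounded, the largest ratio of risks tends to 1 exponentially in $k$, uniformly in $n$, and we find the exponent. In that case triples determine the risk of a Bayes strategy at every individual state, up to constant factors in risk and sample size, while pairs do not.

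*Key words and phrases.* Mutual information, relative entropy, Hellinger distance, metric entropy, minimax risk, comparison of experiments, polynomial approximation.

## 1. Introduction

The cumulative relative entropy risk of a statistical model is also the redundancy of a universal code. In its Bayes form it is the mutual information between the parameter and the sample. It is defined through a mixture over the whole model and can seldom be calculated. Haussler and Opper [6] showed that it can nevertheless be estimated well from the Hellinger distances between pairs of distributions, through either a Laplace transform or the metric entropy.

Their upper and lower bounds differ in three ways. With bounded likelihood ratios, they differ by a constant factor. With only a bounded $(1+\lambda)$-affinity, the upper bound has $n\log n$ where the lower bound has $n$. For the risk at an individual state of Nature, the lower bound excludes a set of states of small prior measure. They left open both the sharpening of these bounds and the treatment of families that violate the affinity condition.

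One might hope to do better with another divergence, with all divergences together, or with quantities involving three or four distributions at once. We find the limits of all such approaches by comparing families that agree on every subfamily of size $k$.

Under the affinity condition, the logarithmic gap persists for every fixed $k$, and we determine its leading constant. The gap stays bounded only if $k$ grows like a power of $n$. It disappears to first order exactly when
$$k\ge n^{(1+\lambda)/(2\lambda)-o(1)}.$$
The critical size is thus about $n$ under a chi-squared bound and about $\sqrt n$ under an integrable envelope. Without the affinity condition, two families that agree on all $k$-point subfamilies can have risks of order $n$ and $O(\sqrt n)$.

With bounded likelihood ratios, small subfamilies are much more informative. Subfamilies of size $O(\log(1/\eta))$ determine the Bayes and minimax risks within a factor $1+\eta$, whatever the sample size or the dimension of the model. This is so even though a subfamily of size $k$ never has risk above $\log k$. The exceptional set of states is unavoidable for pairs and unnecessary for triples.

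The proofs start by writing the information in one observation as $E\log(1/W)$, where the first $k-1$ moments of $W$ depend only on $k$-point subfamilies. This leads to a moment problem on the unit interval. A chain rule carries its solution to all sample sizes, and its dual solutions give the examples.

Sections 2 and 3 contain the definitions, the problem and a comparison with earlier work. Section 4 states the two main theorems and proves their upper bounds, and Section 5 gives the matching examples. Section 6 treats individual states and Section 7 treats metric entropy. Section 8 lists some remaining questions.

## 2. Definitions, notation and assumptions

A *family* $\mathcal P=\{P_\theta:\theta\in\Theta\}$ consists of at least two distinct distributions on a complete separable metric space. The index set is standard Borel, and the $P_\theta$ have jointly measurable densities $p_\theta(y)$ with respect to a $\sigma$-finite measure $\nu$. For a prior $\mu$, put $M_{n,\mu}=\int P_\theta^n\,d\mu(\theta)$. The risk of the Bayes strategy at $\theta^*$, the Bayes risk and the minimax risk are
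$$D_n(\theta^*,\mu)=D_{KL}(P_{\theta^*}^n\|M_{n,\mu}),\qquad I_n(\mu)=\int D_n(\theta^*,\mu)\,d\mu(\theta^*),$$
$$R_n=\inf_Q\sup_\theta D_{KL}(P_\theta^n\|Q).$$
Thus $I_n(\mu)$ is the mutual information $I(\Theta^*;Y^n)$ when $\Theta^*$ has law $\mu$. We use Haussler's theorem [5] that $R_n=\sup_\mu I_n(\mu)$.

Let $h^2(\theta,\tilde\theta)=\int(\sqrt{p_\theta}-\sqrt{p_{\tilde\theta}})^2d\nu$. Let $K_\varepsilon$ be the logarithm of the least number of cells in a Borel partition of $\Theta$ into sets of $h$-diameter at most $\varepsilon$.

We consider two classes of families.

1. For $B>1$, the class $\mathcal B(B)$ consists of the families with $p_\theta(y)\le Bp_{\tilde\theta}(y)$ for all $\theta,\tilde\theta,y$.
2. For $0<\lambda\le\infty$ and $A>1$, the class $\mathcal A(\lambda,A)$ consists of the families dominated by a distribution $U$ such that $\|dP_\theta/dU\|_{L^{1+\lambda}(U)}\le A$ for all $\theta$.

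For finite $\lambda$, the second condition is the $(1+\lambda)$-affinity condition of [6]. For $\lambda=\infty$, it is the integrable envelope condition. Throughout,
$$s=\frac{\lambda}{1+\lambda},\qquad \kappa=\frac As\int_0^1x^{-s}(1-x)^{s-1}dx,$$
with $s=1$ and $\kappa=A$ when $\lambda=\infty$.

Logarithms are natural, $\delta_x$ is a point mass, and $T_j$ is the Chebyshev polynomial of degree $j$. The symbol $\sim$ means that a ratio tends to 1, and $\asymp$ means that it stays between positive constants. Primes mark quantities belonging to a second family $\mathcal P'$.

## 3. Statement of the problem: families that agree on small subfamilies

**Definition.** Two families with the same index set are *$k$-equivalent* if, for every $\theta_1,\dots,\theta_k$, each of the tuples $(P_{\theta_i})_{i\le k}$ and $(P'_{\theta_i})_{i\le k}$ is the image of the other under a Markov kernel.

This is Blackwell equivalence of the corresponding subfamilies. It holds, in particular, if the two subfamilies have sufficient statistics with the same laws. Equivalent finite experiments have the same standard measure [2, 3, 15]. In other words,
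$$\int g(p_{\theta_1},\dots,p_{\theta_k})\,d\nu=\int g(p'_{\theta_1},\dots,p'_{\theta_k})\,d\nu' \tag{1}$$
whenever $g$ is Borel, positively homogeneous of degree one and bounded on the unit simplex.

Two 2-equivalent families have the same Hellinger distances, relative entropies and Rényi divergences. They therefore share every packing number, internal covering number and Laplace transform formed from these quantities. More generally, any formula based on $k$-point subfamilies takes the same value on $k$-equivalent families.

It follows that upper and lower bounds of this kind, valid throughout a class, must sometimes differ by the largest ratio of risks between $k$-equivalent members of the class. Conversely, the supremum and infimum of the risk over each equivalence class are bounds with just this accuracy. Our problem is to find that ratio.

Several lines of work bear on it. Pairwise bounds like those in [6] were obtained for mixture entropy by Kolchinsky and Tracey [8]. Logarithmic losses in passing from Hellinger distance to relative entropy also occur in Wong and Shen [16] and Yang and Barron [18]. Jia, Polyanskiy and Wu [7] removed the loss for compactly supported Gaussian mixtures by proving that the two divergences are comparable there. They also gave mixtures for which comparability fails. Such a failure for a pair does not itself bound the risk from below, since predictions may lie outside the family. For a different problem, regret against individual sequences, Bilodeau, Foster and Roy [1] showed that sequential entropy does not determine the rate. We know of no earlier proof that the logarithm in Theorems 3 and 5 of [6] is necessary, and of no earlier determination of the ratios studied here.

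The closest precedent for our method is the approximate inclusion–exclusion theorem of Linial and Nisan [11]. They used linear programming and Chebyshev polynomials to find how well intersections of at most $k$ events determine the probability of a union. The same duality between polynomials and matching moments is central to entropy estimation [17]. Our passage from one observation to many is the tensorization of the channel orderings of Körner and Marton [9]; see [4, Problem 6.18]. Comparison with erasure channels is developed in [13], and an additive error is allowed in [10].

Logarithmic ceilings are also familiar in the estimation of mutual information. Contrastive bounds with $k$ candidates cannot exceed $\log k$ [14], and McAllester and Stratos [12] prove a logarithmic ceiling for distribution-free confidence bounds. Here the $k$-point subfamilies are known exactly, and the conclusions concern all sample sizes.

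## 4. Bounds on the risks of $k$-equivalent families

For $B>1$ and $j\ge1$, write
$$\rho=\frac{\sqrt B-1}{\sqrt B+1},\qquad g_j(B)=\left(\frac{1+\rho^j}{1-\rho^j}\right)^2.$$
For $k\ge2$, call a polynomial $q$ *admissible* if its degree is at most $k-1$ and $0\le q(w)\le\log(1/w)$ on $(0,1]$. Define
$$c_k=\max\{q(0):q\text{ is admissible}\}.$$
Lemma 3 shows that $c_2=1$ and $c_k\sim2\log k$.

**Theorem 1.** *Let $\Gamma_{k,n}(B)$ be the supremum of $R_n/R_n'$ over $k$-equivalent pairs in $\mathcal B(B)$.*

1. *For all $k\ge2$, $n\ge1$ and $B>1$,*
$$1+\frac{(1-\rho^2)\rho^{k+1}}{k(k+1)}\le\Gamma_{k,n}(B)\le g_{k-1}(B).$$
*In particular, $(\Gamma_{k,n}(B)-1)^{1/k}\to\rho$ as $k\to\infty$, uniformly in $n$.*
2. *For fixed $k\ge 2$, $\Gamma_{k,n}(B)\sim(\log B)/c_k$ as $B\to\infty$, uniformly in $n$.*

**Theorem 2.** *Fix $0<\lambda\le\infty$ and $A>1$. Let $\Delta_{k,n}$ be the supremum of $(1+R_n)/(1+R_n')$ over $k$-equivalent pairs in $\mathcal A(\lambda,A)$. As $n\to\infty$,*
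$$\Delta_{k,n}\sim\max\left\{1,\frac{\log n}{s\,c_k}\right\},$$
*uniformly in $k\ge2$.*

Both theorems also hold for Bayes risks, with the supremum extended over a common prior. The upper bounds are proved for every prior, and the lower bounds use the uniform prior on a finite set.

### 4.1. Basic lemmas

Fix a family and a prior $\mu$. Draw $\Theta^*$ from $\mu$, draw $Y$ from $P_{\Theta^*}$, and let $V$ be independent and uniform on $(0,1)$. Set
$$W=\int\min\left\{1,\frac{p_\theta(Y)}{Vp_{\Theta^*}(Y)}\right\}d\mu(\theta).$$
The law of $W$ does not depend on the dominating measure.

**Lemma 1.** *Almost surely $0<W\le1$. Moreover:*

1. $I_1(\mu)=E\log(1/W)$.
2. *For $k$-equivalent families, $EW^j=E(W')^j$ for $0\le j\le k-1$.*
3. $E(1-\sqrt W)\le\frac12\iint h^2\,d\mu\,d\mu$.
4. *In $\mathcal B(B)$, $W\ge1/B$ almost surely.*
5. *In $\mathcal A(\lambda,A)$, for every $L\ge0$,*
$$I_1(\mu)\le E\min\{\log(1/W),L\}+\kappa e^{-sL}.$$

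*Proof.* Fix $y$ and regard $f=p_\theta(y)$ as a random variable under $\mu$. Its mean $m$ is finite for almost every $y$. Put
$$G(u)=\mu(f>u),\qquad m(u)=E_\mu\min(f,u)=\int_0^uG(v)\,dv.$$
The pair $(Y,Vp_{\Theta^*}(Y))$ has density $G(u)$ at $(y,u)$, and at that point $W=m(u)/u$. This lies in $(0,1]$ when $G(u)>0$. For nonnegative $\varphi$ we obtain
$$E\varphi(W)=\int d\nu(y)\int_0^\infty G(u)\,\varphi\!\left(\frac{m(u)}u\right)du. \tag{2}$$

For part 1, Fubini's theorem and the substitution $x=m(u)$ give, respectively,
$$\int_0^\infty G(u)\log u\,du=E_\mu(f\log f)-m,\qquad \int_0^\infty G(u)\log m(u)\,du=m\log m-m.$$
The difference is $E_\mu[f\log(f/m)]$, whose integral over $y$ is $I_1(\mu)$.

For part 2, expand the power $W^j$. Its expectation is the $\mu^{j+1}$-average of $\int g(p_{\theta_0},\dots,p_{\theta_j})\,d\nu$, where
$$g(x_0,\dots,x_j)=\int_0^{x_0}\prod_{i=1}^j\min(1,x_i/u)\,du.$$
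This function is homogeneous of degree one and lies between $0$ and $x_0$, so (1) applies.

For part 3, let $r(u)=E_\mu\sqrt{\min(f,u)}$. Then $r(u)\le\sqrt{m(u)}$ and $dr/du=G(u)/(2\sqrt u)$. Hence
$$\int_0^\infty G(u)\left(1-\sqrt{m(u)/u}\right)du\le m-\int 2r\,dr=m-(E_\mu\sqrt f)^2.$$
The right side integrates over $y$ to $\frac12\iint h^2\,d\mu\,d\mu$.

For part 4, if $G(u)>0$, some density exceeds $u$ at $y$. All densities then exceed $u/B$ there, so $m(u)\ge u/B$.

For part 5, take $\nu=U$. First let $\lambda<\infty$, and write $\|f\|$ for the norm in $L^{1+\lambda}(\mu)$. We have
$$m-m(u)=E_\mu(f-u)_+\le\|f\|^{1+\lambda}u^{-\lambda}.$$
Thus $u^s\le\|f\|(m-m(u))^{s-1}$ whenever $G(u)>0$, and
$$\int_0^\infty G(u)\left(\frac u{m(u)}\right)^sdu\le\|f\|\int_0^m x^{-s}(m-x)^{s-1}dx.$$
The last integral does not depend on $m>0$. Jensen's inequality gives $\int\|f\|\,dU\le A$, so $EW^{-s}\le s\kappa$ by (2).

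When $\lambda=\infty$, the same conclusion follows from $m(u)\ge uG(u)$ and $G(u)=0$ for $u\ge A$. In either case, finish with the inequality $(\log(1/w)-L)_+\le s^{-1}e^{-sL}w^{-s}$. ∎

The next lemma is the tensorization argument credited in Section 3, in the form that we need.

**Lemma 2.** *Let $\Gamma\ge1$ and $\xi\ge0$. Suppose that $I_1(\mu)\le\Gamma I_1'(\mu)+\xi$ for every prior. Then, for every prior and every $n\ge1$,*
$$I_n(\mu)\le\Gamma I'_n(\mu)+n\xi, \tag{3}$$
$$\left(1-\frac1{2\sqrt n}\right)I_n(\mu)\le I'_{\lceil\Gamma n\rceil}(\mu)+(n+1)\xi. \tag{4}$$
*The same inequalities hold for minimax risks.*

*Proof.* Given $\Theta^*$, generate independent observations $Y_t$ and $Y'_t$ from the two families. Independently, let $Z_t$ equal $Y_t$ with probability $1/\Gamma$ and an erasure symbol otherwise. Under every prior,
$$I(\Theta^*;Z_t)\le I(\Theta^*;Y_t')+\xi/\Gamma.$$

Fix $m$, and let $O_t=(Z_1,\dots,Z_{t-1},Y'_{t+1},\dots,Y'_m)$. Apply the last inequality to the posterior given $O_t$. The chain rule gives
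$$I(\Theta^*;O_t,Z_t)\le I(\Theta^*;O_t,Y'_t)+\xi/\Gamma.$$
Combining these inequalities for $t=1,\dots,m$ yields
$$E\,I_{\tilde n}(\mu)\le I_m'(\mu)+m\xi/\Gamma, \tag{5}$$
where $\tilde n$ has law $\operatorname{Bin}(m,1/\Gamma)$.

The increments $I(\Theta^*;Y_j\mid Y^{j-1})$ are nonnegative and nonincreasing in $j$. Therefore $I_j\ge I_n\min(j,n)/n$. Taking $m=n$ in (5) proves (3).

For $m=\lceil\Gamma n\rceil$, the variable $\tilde n$ stochastically dominates $\operatorname{Bin}(m,n/m)$, which has mean $n$ and variance at most $n$. Thus $E\min(\tilde n,n)\ge n-\sqrt n/2$, and (4) follows. Taking suprema over priors gives the minimax statements. ∎

We also need the solution of the moment problem. Its proof is in the Appendix.

**Lemma 3.** *We have $c_k\ge c_2=1$ and $c_k\sim2\log k$. For each $\eta>0$, there are $L_\eta<\infty$ and $z_\eta>0$ such that the following hold for every $k\ge2$.*

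1. *For each $L\ge L_\eta$, some admissible $q$ satisfies*
$$\min\{\log(1/w),L\}\le(1+\eta)\max\{1,L/c_k\}\,q(w),\qquad0<w\le1.$$
2. *There are finitely supported probability measures $\omega$ on $[0,1]$ and $\omega'$ on $(0,1]$, with equal moments through order $k-1$, such that*
$$\omega\{0\}\ge z_\eta,\qquad 0<\ell':=\int\log(1/w)\,d\omega'\le(1+\eta)c_k\,\omega\{0\}. \tag{6}$$

### 4.2. The upper bounds

Consider first $\mathcal B(B)$. Transfer $T_j$ affinely to a positive interval whose endpoints have ratio $B$, and normalize it to equal 1 at zero. This gives a polynomial $r$ of degree $j$ with $r(0)=1$ and, on that interval,
$$|r|\le\zeta:=\frac1{T_j((B+1)/(B-1))}=\frac{2\rho^j}{1+\rho^{2j}},\qquad\frac{1+\zeta}{1-\zeta}=g_j(B). \tag{7}$$
Take $j=k-1$ and the interval $[1/B,1]$. The polynomial
$$q(w)=\int_w^1\frac{1-r(t)}t\,dt$$
has degree at most $k-1$. On the interval it lies between $(1-\zeta)\log(1/w)$ and $(1+\zeta)\log(1/w)$. By Lemma 1,
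$$(1-\zeta)I_1(\mu)\le Eq(W)=Eq(W')\le(1+\zeta)I_1'(\mu).$$
Now (3) gives the upper bound in part 1 of Theorem 1. For part 2, use instead the polynomial of Lemma 3 with $L=\log B$, noting that $\log(1/W)\le L$.

Next let $\mathcal P\in\mathcal A(\lambda,A)$, and let $\mathcal P'$ be any $k$-equivalent family. For $L\ge L_\eta$, set
$$\Gamma=(1+\eta)\max\{1,L/c_k\},\qquad\xi=\kappa e^{-sL}. \tag{8}$$
Lemmas 1 and 3 give, for every prior,
$$I_1(\mu)\le\Gamma Eq(W)+\xi=\Gamma Eq(W')+\xi\le\Gamma I'_1(\mu)+\xi.$$
Thus (3) and (4) hold with the constants (8).

Choose $L=(\log n+\log\log n)/s$. Then $n\xi\to0$ and $1+R_n\le(\Gamma+n\xi)(1+R_n')$. Since $\eta$ is arbitrary and $L_\eta$ does not depend on $k$, the upper bound in Theorem 2 follows.

## 5. Examples

For a measure $\omega$ on $[0,1]$ and $0<\tau<1$, let $\omega_\tau$ be its image under $w\mapsto\tau+(1-\tau)w$. This operation preserves equality of moments through any given order.

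**Example 1 (Random lists).** Let $\Theta=[N]=\{1,\dots,N\}$, and let $\omega\ne\delta_1$ be a finitely supported distribution on $[0,1]$. An observation is a pair $(w,S)$. First $w$ is drawn from $\omega$. The list $S$ then contains the true state, and contains every other state independently with probability $w$. Thus
$$P_\theta(w,S)=\omega\{w\}\,w^{|S|-1}(1-w)^{N-|S|}\quad\text{if }\theta\in S,$$
with $0^0=1$, and $P_\theta(w,S)=0$ otherwise. Call this family $\mathcal L(N,\omega)$. We record three properties.

First, $S\cap F$ is sufficient for the subfamily indexed by $F$. Its probabilities are integrals against $\omega$ of polynomials of degree at most $|F|-1$. Hence measures with equal moments through order $k-1$ give $k$-equivalent families.

Second, suppose that $\omega\{0\}=0$, and put $Z=\int w^{-s}d\omega$. Define
$$U(w,S)=Z^{-1}\omega\{w\}\,w^{-s}\,w^{|S|}(1-w)^{N-|S|}.$$
Then $dP_\theta/dU=Zw^{s-1}\mathbf 1\{\theta\in S\}$. Since $\lambda(1-s)=s$ for finite $\lambda$, and $s=1$ for $\lambda=\infty$, we obtain
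$$\|dP_\theta/dU\|_{L^{1+\lambda}(U)}=\int w^{-s}d\omega. \tag{9}$$

Third, under the uniform prior the posterior is uniform on the intersection of the observed lists. Put $X=\sum_{t\le n}\log(1/w_t)$ and
$$H_N(x)=E\log\frac N{1+\operatorname{Bin}(N-1,e^{-x})}.$$
The Bayes strategy has risk $EH_N(X)$ at every state, so this is also the minimax risk. We have $H_N\ge0$ and
$$-\log(N^{-1}+e^{-x})\le H_N(x)\le\min\{\log N,x\}. \tag{10}$$
Both bounds follow from Jensen's inequality. For the upper one, use $E[1/(1+\operatorname{Bin}(N-1,p))]\le1/(Np)$. In particular,
$$R_n\le n\int\log(1/w)\,d\omega,\qquad\lim_{N\to\infty}R_n=n\int\log(1/w)\,d\omega. \tag{11}$$

*Proof of the lower bound in Theorem 2.* Take $\omega,\omega'$ from Lemma 3. For large $n$, put
$$v=\frac{\log n}n,\qquad\tau=\left(\frac v{A-1}\right)^{1/s}.$$
Use the list families with measures $(1-v)\delta_1+v\omega_\tau$ and $(1-v)\delta_1+v\omega'_\tau$. They are $k$-equivalent. By (9), both belong to $\mathcal A(\lambda,A)$, since $1+v\tau^{-s}=A$.

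Write $x=nv\,\omega\{0\}\ge z_\eta\log n$. Letting $N\to\infty$ and using (6) and (11), we obtain
$$\Delta_{k,n}\ge\frac{x\log(1/\tau)}{1+(1+\eta)c_kx}\ge\frac{\log(1/\tau)}{c_k(1+\eta+1/x)}.$$
Here $\log(1/\tau)\sim(\log n)/s$ and $x\to\infty$, uniformly in $k$. Since $\eta$ is arbitrary and $\Delta_{k,n}\ge1$, Theorem 2 is proved. ∎

**Example 2 (Noisy lists).** Put $\beta=1/B$ and $m(p)=\beta+(1-\beta)p$. Let $\sigma$ be a finite measure on $[0,1]$ with $\int m\,d\sigma=1$. Let $Q_p$ be the law of a subset of $[N]$ that includes each point independently with probability $p$. Define
$$P_\theta(dp,S)=\bigl(\beta+(1-\beta)\mathbf 1\{\theta\in S\}\bigr)\,\sigma(dp)\,Q_p(S).$$
All likelihood ratios are at most $B$. Again $S\cap F$ is sufficient for the subfamily indexed by $F$. Measures $\sigma,\sigma'$ with equal moments of orders $0,\dots,k$ therefore give $k$-equivalent families.

For $U(dp,S)=m(p)\sigma(dp)Q_p(S)$, we have
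$$D_{KL}(P_\theta\|U)=\int\psi\,d\sigma,\qquad\psi(p)=(1-p)\beta\log\beta-m(p)\log m(p).$$
Note that $0\le\psi\le1/e$ and $\psi(0)=0$. Predicting with $U$ gives $R_n\le n\int\psi\,d\sigma$.

For the reverse inequality, let $X_\theta=dP_\theta^n/dU^n\le B^n$. Under $P^n_\theta$, each other $X_{\tilde\theta}$ has conditional mean 1 given $X_\theta$. For the uniform prior, Jensen's inequality gives
$$I_n\ge E\log X_\theta-E\log(1+X_\theta/N)\ge n\int\psi\,d\sigma-B^n/N.$$
Letting $N\to\infty$, we conclude that
$$\Gamma_{k,n}(B)\ge\frac{\int\psi\,d\sigma}{\int\psi\,d\sigma'} \tag{12}$$
whenever the moments agree through order $k$. The measures need not be normalized in (12), because their normalizing constants are equal.

*Proof of the lower bounds in Theorem 1.* Let $\phi$ be uniform on $[0,\pi]$, and put $p=(1+\cos\phi)/2$. With $c=(1+\sqrt\beta)^2/4\ge1/4$,
$$m(p)=c(1+\rho^2+2\rho\cos\phi),\qquad\log m(p)=\log c-2\sum_{j\ge1}\frac{(-\rho)^j}j\cos j\phi.$$
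Multiplying these expressions shows that, for $j\ge2$,
$$|E[\psi(p)\cos j\phi]|=c\rho^j\left(\frac1{j(j-1)}-\frac{\rho^2}{j(j+1)}\right)\ge\frac{(1-\rho^2)\rho^j}{4j(j-1)}.$$
Let $\sigma,\sigma'$ be the laws of $p$ under the two weights $1\pm\cos((k+1)\phi)$, with $\sigma$ giving the larger integral of $\psi$. Their moments agree through order $k$. Since $E\psi\le1/e$, the ratio in (12) is at least $1+2e\,|E[\psi(p)\cos((k+1)\phi)]|$. This proves part 1.

For part 2, take $\omega,\omega'$ from Lemma 3, and start with
$$\sigma(dp)=p^{-1}\omega_\beta(dp),\qquad\sigma'(dp)=p^{-1}\omega'_\beta(dp).$$
Their moments of orders $1,\dots,k$ agree. Equalize the total masses by adding an atom at zero to one of them. This does not change the integrals of $\psi$.

For fixed $w>0$ and $p=\beta+(1-\beta)w$, we have $\psi(p)/p\to\log(1/w)$ as $B\to\infty$. Hence $\int\psi\,d\sigma'\to\ell'$. On the other hand,
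$$\psi(\beta)/\beta=\log B-(2-\beta)\log(2-\beta),$$
so $\int\psi\,d\sigma\ge\omega\{0\}\log(B/4)$. Now (6) and (12) complete the proof. ∎

The ratio of the exponents in the Hellinger form of Corollary 1 of [6] is at most $(2+o(1))\log B$ on $\mathcal B(B)$. Since $c_2=1$, no pairwise method can improve this guarantee by more than an asymptotic factor of two.

**Example 3 (Without the affinity condition).** For every $k\ge2$, there are totally bounded $k$-equivalent families with
$$R_n\asymp n,\qquad R_n'=O(\sqrt n).$$
The first family is modeled on Example 1 of [6], in which a rare observation reveals the state.

Let $\Theta$ be the disjoint union of blocks of sizes $N_i=2^{2^i}$, $i\ge1$. For a state in block $i$, the observation is blank with probability $1-2^{-i}$. Otherwise it consists of $i$ and a draw from $\mathcal L(N_i,\omega)$. Define $\mathcal P'$ using $\omega'$, where both measures come from Lemma 3. The sufficiency argument in Example 1 proves $k$-equivalence. The blocks converge in Hellinger distance to the point mass at the blank, which proves total boundedness.

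An observation with $w=0$ reveals the state. The uniform prior on block $i$ thus gives
$$R_n\ge\bigl[1-(1-2^{-i}\omega\{0\})^n\bigr]\log N_i\longrightarrow n\,\omega\{0\}\log2\qquad(i\to\infty).$$

For the upper bounds, fix $j\ge1$. Let $U_j$ give mass $1-2^{-j}$ to the blank, and mass $2^{-i}$ to the uniform mixture of the list family of block $i$, for each $i>j$. Define $U_j'$ similarly. For a state in block $i>j$, (10) gives
$$D_{KL}(P_\theta\|U_j)\le-\log(1-2^{-j})+\log2,\qquad D_{KL}(P'_\theta\|U'_j)\le-\log(1-2^{-j})+2^{-j}\ell'.$$
Predict with the uniform mixture of $U_j^n$ and the $P_\theta^n$ from blocks $1,\dots,j$, and do likewise for $\mathcal P'$. This gives $R_n=O(2^j+n)$ and $R'_n=O(2^j+n2^{-j})$. Take $2^j\asymp\sqrt n$.

Thus the characterization asked for in Section 8 of [6], for families outside the affinity condition, cannot be based on subfamilies of bounded size. This remains true if the risk is assumed finite.

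## 6. Bounds on the risk at an individual state

The lower bound on $D_n(\theta^*,\mu)$ in Theorem 2 of [6] allows an error $\gamma$ and excludes a set of prior measure $e^{-\gamma}$. This trade-off is forced by the use of pairs.

**Theorem 3.**

1. *For every $\gamma\in(0,\infty]$ and every $m\ge1$, there are finite 2-equivalent families in $\mathcal B(16)$, a prior $\mu$ and a state $\theta^*$ of prior mass $e^{-\gamma}$ such that*
$$D'_m(\theta^*,\mu)\le1,\qquad D_n(\theta^*,\mu)\ge\min\{\gamma,n/51\}-\log4\quad\text{for all }n.$$
2. *Let $k\ge3$, let $\mathcal P,\mathcal P'\in\mathcal B(B)$ be $k$-equivalent, and put $\Gamma=g_{k-2}(B^2)$. For every prior, every state and all $m,n\ge1$,*
$$\Pr\{\operatorname{Bin}(m,1/\Gamma)\ge n\}\,D_n(\theta^*,\mu)\le D'_m(\theta^*,\mu).$$
*In particular, 3-equivalence implies $D_n(\theta^*,\mu)\le2D'_{\lceil B^2n\rceil}(\theta^*,\mu)$.*

*Proof.* For part 1, let $\Theta=\{0,1,\dots,N\}$ and $\theta^*=0$. Spread the prior mass $1-e^{-\gamma}$ uniformly over the other states.

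An observation is $(z,x_1,\dots,x_N)$. At state 0, the sign $z$ is uniform on $\{-1,1\}$. Given $z$, the $x_i$ are independent with the following probabilities.

| Family | $z$ | $x_i=1/4$ | $x_i=1$ | $x_i=4$ |
|---|---|---|---|---|
| $\mathcal P$ | $+1$ | $5/8$ | $1/8$ | $1/4$ |
| $\mathcal P$ | $-1$ | $3/8$ | $5/8$ | $0$ |
| $\mathcal P'$ | $+1$ | $3/4$ | $1/16$ | $3/16$ |
| $\mathcal P'$ | $-1$ | $1/4$ | $11/16$ | $1/16$ |

In both families the unconditional probabilities are $(1/2,3/8,1/8)$, so $Ex_i=1$. Let state $i\ge1$ have density $x_i$ with respect to state 0. All likelihood ratios are at most 16.

The likelihood ratio is sufficient for a pair of states. For the pair $(0,i)$, we have just seen that its law is the same in both families. For distinct $i,j\ge1$, under state $i$, the ratio $x_j/x_i$ takes the values $16,4,1,1/4,1/16$ with probabilities
$$\tfrac5{256},\quad\tfrac{14}{256},\quad\tfrac{101}{256},\quad\tfrac{56}{256},\quad\tfrac{80}{256}$$
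in both families. Hence the families are 2-equivalent.

In $\mathcal P'$, we have $E(x_i\mid z)=1$ at state 0. The likelihood ratios of $m$ observations for states $1,\dots,N$ against state 0 are therefore uncorrelated. They have mean 1 and lie in $[4^{-m},4^m]$. Their average tends to 1 in mean square as $N\to\infty$, so $D'_m(0,\mu)\to0$. Choose $N$ large.

In $\mathcal P$, we have $E(x_i\mid z)=1+9z/32$ at state 0. Retain only the signs, and put $X=\prod_{t\le n}(1+9z_t/32)$. Data processing, the inequality $u+v\le(\sqrt u+\sqrt v)^2$ and Jensen's inequality give
$$D_n(0,\mu)\ge-E\log(e^{-\gamma}+X)\ge-2\log\bigl(e^{-\gamma/2}+E\sqrt X\bigr).$$
Finally,
$$(E\sqrt X)^2=\left(\frac{1+\sqrt{1-81/1024}}2\right)^n\le\left(1-\frac{81}{4096}\right)^n\le e^{-n/51}.$$
This proves part 1.

For part 2, let $x=\int p_\theta\,d\mu(\theta)/p_{\theta^*}$, which lies in $[1/B,B]$. Then
$$D_1(\theta^*,\mu)=E_{\theta^*}(x-1-\log x).$$
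By (1), the moments of $x$ through order $k-1$ agree in the two families. Take $r$ as in (7), of degree $k-2$ on $[1/B,B]$. Its bound $\zeta$ satisfies $(1+\zeta)/(1-\zeta)=\Gamma$. The polynomial
$$q(x)=\int_1^x(t-1)\frac{1-r(t)}t\,dt$$
has degree at most $k-1$. On $[1/B,B]$ it lies between $1-\zeta$ and $1+\zeta$ times $x-1-\log x$. Therefore $D_1(\theta^*,\mu)\le\Gamma D_1'(\theta^*,\mu)$ for every prior.

Now repeat the replacement argument of Lemma 2. By the chain rule, adjoining $Z_t$ to $O_t$ increases the relative entropy from state $\theta^*$ to the mixture by
$$\Gamma^{-1}E_{\theta^*}D_1\bigl(\theta^*,\mu(\cdot\mid O_t)\bigr).$$
Adjoining $Y'_t$ increases it by $E_{\theta^*}D_1'(\theta^*,\mu(\cdot\mid O_t))$, which is at least as large. It follows that $E\,D_{\tilde n}(\theta^*,\mu)\le D'_m(\theta^*,\mu)$, with $\tilde n$ as in (5).

Since $D_j$ is nonnegative and nondecreasing in $j$, the stated inequality follows. For the last assertion, use $g_1(B^2)=B^2$ and the fact that a binomial median is at least the integer part of the mean. ∎

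## 7. Bounds on minimax risk using metric entropy

The families used for Theorem 2 depend on $n$. We now obtain the logarithmic gap for fixed families, as $n\to\infty$.

Fix $\alpha>0$, and write $a=\alpha/(\alpha+2)$. For a family in $\mathcal A(\lambda,A)$ with $K_\varepsilon\asymp\varepsilon^{-\alpha}$, Theorem 5 of [6] gives
$$\liminf_{n\to\infty}\frac{R_n}{n^a}>0,\qquad\limsup_{n\to\infty}\frac{R_n}{(n\log n)^a}<\infty. \tag{13}$$

**Theorem 4.** *Fix $0<\lambda\le\infty$, $A>1$, $\alpha>0$ and $C>0$.*

1. *Every family in $\mathcal A(\lambda,A)$ satisfies, for $n\ge1$ and $0<\varepsilon\le1$,*
$$R_n\le K_\varepsilon+n\varepsilon^2\left(\frac1s\log\frac1\varepsilon+1+\kappa\right). \tag{14}$$
*If $K_\varepsilon\sim C\varepsilon^{-\alpha}$, then*
$$\limsup_{n\to\infty}\frac{R_n}{(n\log n)^a}\le\frac{\alpha+2}2\,C^{1-a}\left(\frac2{s\alpha(\alpha+2)}\right)^a. \tag{15}$$
*For some such family, the ratio converges to the right side.*
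2. *Fix $k\ge2$, and put $b_k=2/(s(\alpha+2)c_k)$. For every $\eta>0$, there are $k$-equivalent families in $\mathcal A(\lambda,A)$ with $K_\varepsilon\sim C\varepsilon^{-\alpha}$ such that*
$$R'_n\sim C'n^a,\qquad R_n\sim C'(b\,n\log n)^a$$
*for some $C'>0$ and $b\ge b_k/(1+\eta)$.*
3. *Conversely, fix $k\ge2$ and $b>b_k$. If $\mathcal P\in\mathcal A(\lambda,A)$ has $K_\varepsilon\asymp\varepsilon^{-\alpha}$, then every $k$-equivalent family $\mathcal P'$ satisfies*
$$R_n\le(1+o(1))R'_{\lceil bn\log n\rceil}.$$

*The examples in parts 1 and 2 have countable observation spaces and a prior $\mu$ for which $D_n(\theta^*,\mu)=I_n(\mu)=R_n$ for all $n$ and $\theta^*$.*

*Proof.* We first prove the inequalities. Since $1-e^{-x/2}\ge x/(x+2)$ for $x\ge0$,
$$\min\{\log(1/w),L\}\le(L+2)(1-\sqrt w).$$
For a prior on a set of diameter at most $\varepsilon$, Lemma 1 therefore gives
$$I_1(\mu)\le(L+2)\varepsilon^2/2+\kappa e^{-sL}.$$
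Take $L=(2/s)\log(1/\varepsilon)$. For an arbitrary prior, condition on the cell containing $\Theta^*$ in a smallest partition of diameter at most $\varepsilon$. The cell has entropy at most $K_\varepsilon$, and within each cell $I_n\le nI_1$. This proves (14).

For $t>0$,
$$\min_{\varepsilon>0}\{C\varepsilon^{-\alpha}+t\varepsilon^2\}=\frac{\alpha+2}2C^{1-a}(2t/\alpha)^a.$$
At $t=n\log n/(s(\alpha+2))$, the minimizer satisfies $\log(1/\varepsilon)\sim(\log n)/(\alpha+2)$. Substituting it in (14) proves (15).

For part 3, use (4) and (8) with $L=((1-a)\log n+\log\log n)/s$. The additive error is $O(n^a/\log n)$, which is $o(R_n)$ by (13). Also $\Gamma\sim(1+\eta)b_k\log n$. Choose $\eta$ so that $(1+\eta)b_k<b$.

*Construction.* Let $\omega\ne\delta_1$ be any finitely supported distribution on $[0,1]$. Put $d=\int(1-w)\,d\omega$, and choose $c>0$ so that
$$C=\tfrac12(\alpha dc/2)^{\alpha/2}. \tag{16}$$
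For $j\ge j_0$, define
$$N_j=\lceil e^j\rceil,\qquad\tau_j=\bigl(j^{-4/\alpha}\log^2j\bigr)^{1/s},\qquad v_j=\frac{c\,j^{-1-4/\alpha}}{1-\tau_j}.$$
Take $j_0$ so large that $\tau_j\le1/2$, $\sum v_j\le1$ and $\sum v_j\tau_j^{-s}\le A-1$. The last requirement can be met because $\sum1/(j\log^2j)$ converges.

Let $\Theta=\prod_{j\ge j_0}[N_j]$, and let $\mu$ be the product of the uniform priors. With probability $v_j$, an observation consists of $j$ and a draw from $\mathcal L(N_j,\omega_{\tau_j})$ at the state $\theta_j$. With the remaining probability it is blank.

The calculation giving (9) applies with $w=1$ assigned to the blank. It puts this family in $\mathcal A(\lambda,A)$. For any $k$ states, a sufficient statistic is $j$ together with the intersection of the list with their $j$th coordinates. Hence measures with equal moments through order $k-1$ again give $k$-equivalent families. They also give the same $d$, $c$ and $v_j$.

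*Metric entropy.* The Hellinger affinity between distinct states of a list family is the mean of $w$. Therefore
$$h^2(\theta,\tilde\theta)=\sum_id_i\mathbf 1\{\theta_i\ne\tilde\theta_i\},\qquad d_i=2dc\,i^{-1-4/\alpha}.$$
For small $\varepsilon$, choose $j$ with
$$\sum_{i>j+1}d_i\le\varepsilon^2<\sum_{i>j}d_i.$$
Then $j\sim(\alpha dc/(2\varepsilon^2))^{\alpha/4}$. Partitioning by the coordinates through $j+1$ gives $K_\varepsilon\le j^2/2+O(j)$.

For the reverse bound, put $t=j/d_j$. Markov's inequality, applied to $e^{-th^2}$, bounds the $\mu$-measure of any ball of radius $\varepsilon$ by
$$e^{t\varepsilon^2}\prod_{i\ge j_0}(e^{-i}+e^{-td_i}).$$
For $i\le j$, the $i$th factor is at most $2e^{-i}$. For $i>j$, it is at most $e^{-td_i}(1+e^{j-i})$. By the choice of $j$, the whole expression is at most $\exp(-j^2/2+O(j))$. Every cell of diameter at most $\varepsilon$ lies in such a ball. Thus $K_\varepsilon\sim j^2/2\sim C\varepsilon^{-\alpha}$.

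*Risk.* Let $X_j$ be the sum of $\log(1/w)$ over the observations that concern coordinate $j$. The posterior is a product of uniform distributions on intersections of lists. As in Example 1, the Bayes strategy has the same risk at every state, and so
$$R_n=\sum_jEH_{N_j}(X_j).$$
Writing $\ell_j=\int\log(1/w)\,d\omega_{\tau_j}=O(\log j)$, we have
$$EX_j=nv_j\ell_j,\qquad\operatorname{Var}X_j\le nv_j\log^2(1/\tau_j).$$
If $\omega\{0\}=0$, then $\ell_j$ tends to $\int\log(1/w)\,d\omega>0$. Otherwise $\ell_j\sim4\,\omega\{0\}(\log j)/(\alpha s)$.

Put $J=\lfloor n^{a/2}\rfloor$, so that $n\sim J^{2+4/\alpha}$, and fix a small $\gamma>0$. By (10), the terms with $j\le J^{1-\gamma}$ total $O(J^{2-2\gamma})$. Those with $j>J^{1+\gamma}$ total $O(J^{2-4\gamma/\alpha}\log n)$. For the remaining terms, (10) gives
$$\bigl|EH_{N_j}(X_j)-\min\{j,nv_j\ell_j\}\bigr|\le1+\sqrt{\operatorname{Var}X_j}.$$
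These errors total $O(J^{3/2+O(\gamma)}\log n)$. For small $\gamma$, all three totals are $o(J^2)$.

In the middle range, $\ell_j/\ell_J$ lies between $1-\gamma-o(1)$ and $1+\gamma+o(1)$. The two outer ranges are also negligible in the sum below, by the same estimates. Letting $\gamma\to0$ after $n\to\infty$, we conclude that
$$R_n\sim\sum_{j\ge1}\min\{j,\,nc\ell_Jj^{-1-4/\alpha}\}\sim\frac{\alpha+2}4(nc\ell_J)^a. \tag{17}$$
The last step splits the sum where its two expressions are equal. When $\omega\{0\}>0$,
$$\ell_J\sim\frac{2\,\omega\{0\}}{s(\alpha+2)}\log n. \tag{18}$$

For part 1, take $\omega=\delta_0$, so that $d=1$. Equations (16)–(18) give the right side of (15).

For part 2, use the two measures from Lemma 3. Equations (17) and (18) give the stated rates, with
$$C'=\frac{\alpha+2}4(c\ell')^a,\qquad b=\frac{2\,\omega\{0\}}{s(\alpha+2)\ell'}\ge\frac{b_k}{1+\eta}.\qquad∎$$

Part 2 also shows that the factor $n\log n$ in Theorem 3 of [6] has the correct order. The two families share the functional
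$$\Lambda(t)=-\int d\mu(\theta^*)\log\int e^{-th^2(\theta^*,\theta)}d\mu(\theta).$$
The lower bound $\Lambda(n/2)\le I'_n(\mu)$ of [6] gives $\Lambda(t)=O(t^a)$. An upper bound of the form $I_n(\mu)=O(1+\Lambda(t_n))$ therefore requires $t_n$ to be at least of order $n\log n$.

For $\lambda\le1$, the entropy bound in Lemma 7 of [6] has coefficient $4/\lambda$ in front of $n\varepsilon^2\log n$. By part 1, the best coefficient at entropy exponent $\alpha$ is $(1+1/\lambda)/(\alpha+2)$. That lemma is stated for every $\lambda>0$, although it is derived from a theorem that assumes $\lambda\le1$. Some restriction is needed, since our example shows that $4/\lambda$ is too small when $1+\lambda>4(\alpha+2)$.

## 8. Discussion and open problems

Under the affinity condition, the Hellinger bounds of Haussler and Opper already have the best worst-case order of accuracy available from subfamilies of any fixed size. Larger subfamilies divide the logarithmic gap by $c_k$, until it closes at a polynomial size. With bounded likelihood ratios, the error instead decreases geometrically in $k$.

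Several questions remain. Theorem 1 identifies the exponential rate of $\Gamma_{k,n}(B)-1$, but leaves a factor polynomial in $k$. The positive part of Theorem 3 assumes bounded likelihood ratios, and we have no counterpart under the affinity condition alone. Finally, our upper bounds are comparison theorems. They show that the $k$-point subfamilies determine the risk to a stated accuracy, but give no closed expression for it. A formula that attains this accuracy and is as easy to evaluate as a Laplace transform would be useful.

## Appendix

*Proof of Lemma 3.* The admissible polynomials form a compact set, so the maximum defining $c_k$ exists. For $k=2$, they are the polynomials $c(1-w)$ with $0\le c\le1$. Thus $c_k\ge c_2=1$. We treat large $k$ first, and then the finitely many remaining values.

*Polynomials for large $k$.* Let
$$r(t)=\frac{1-T_k(1-2t)}{2k^2t}.$$
This polynomial has degree $k-1$. At $t=\sin^2\phi$, it equals the normalized Fejér kernel $\sin^2(k\phi)/(k^2\sin^2\phi)$. Hence $r(0)=1$, and $0\le r(t)\le\min\{1,1/(k^2t)\}$ on $(0,1]$.

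It follows that $q(w)=\int_w^1(1-r(t))\,dt/t$ is admissible and that
$$q(e^{-x})\ge\Phi(x):=\int_0^x(1-e^u/k^2)_+\,du\ge\min\{x,2\log k\}-1.$$
In particular, $c_k\ge2\log k-1$. The function $\Phi$ is concave and nondecreasing, with $\Phi(0)=0$. Therefore, for $L>1$,
$$\min\{x,L\}\le\frac{L}{\min\{L,2\log k\}-1}\,q(e^{-x}). \tag{19}$$

*Measures for large $k$.* Suppose that points $w_i\in(0,1]$ and weights $u_i,v_i\ge0$ satisfy
$$q(0)=\sum_iu_iq(w_i)-\sum_iv_iq(w_i) \tag{20}$$
for every polynomial of degree at most $k-1$. Put $Z=\sum u_i=1+\sum v_i$, and define
$$\omega=Z^{-1}\Bigl(\delta_0+\sum v_i\delta_{w_i}\Bigr),\qquad\omega'=Z^{-1}\sum u_i\delta_{w_i}. \tag{21}$$
These probability measures have equal moments through order $k-1$. Applying (20) to admissible polynomials gives
$$c_k\le\sum u_i\log(1/w_i)=\ell'/\omega\{0\}. \tag{22}$$

Let $w_*=1/(k^2\log k)$. Take as the $w_i$ the $k$ extreme points of $T_{k-1}$, transferred to $[w_*,1]$. Lagrange interpolation gives (20), with $u_i$ and $v_i$ the positive and negative parts of the interpolation weights at zero. These weights alternate in sign, as do the values of the Chebyshev polynomial. Hence
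$$\sum(u_i+v_i)=T_{k-1}\!\left(\frac{1+w_*}{1-w_*}\right)=\cosh\bigl(2(k-1)\operatorname{artanh}\sqrt{w_*}\bigr)\longrightarrow1.$$
Thus $Z\to1$, and the right side of (22) is at most $Z\log(k^2\log k)\sim2\log k$.

Together with $c_k\ge2\log k-1$, this proves $c_k\sim2\log k$. It also proves part 2, with $\omega\{0\}\ge1/2$, for all $k$ above a threshold depending only on $\eta$. After increasing that threshold if necessary, (19) proves part 1 for these $k$ and all $L$ above a threshold depending only on $\eta$.

*Polynomials for fixed $k$.* Let $q_*$ attain $c_k$, and choose $\gamma\in(0,1/2)$ with $(1-2\gamma)^{-1}\le1+\eta$. The polynomial
$$q(w)=(1-\gamma)q_*(w)+\gamma(1-w)$$
is admissible. By continuity, $q\ge(1-2\gamma)c_k$ on some interval $[0,w_0]$ with $w_0>0$. This gives the inequality of part 1 there. On $[w_0,1]$,
$$\log(1/w)\le(1-w)/w_0\le q(w)/(\gamma w_0).$$
So part 1 holds once $L\ge c_k/(\gamma w_0)$.

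*Measures for fixed $k$.* No admissible polynomial has $q(0)\ge(1+\eta)c_k$. Constraints at $k$ distinct points already confine $q$ to a compact set. By compactness, there are finitely many points $w_i\in(0,1]$ for which the linear program
$$\text{maximize }q(0)\quad\text{subject to}\quad\deg q\le k-1,\quad0\le q(w_i)\le\log(1/w_i)$$
has value less than $(1+\eta)c_k$.

Linear programming duality supplies weights satisfying (20), with $\sum u_i\log(1/w_i)\le(1+\eta)c_k$. The measures (21) then have $\omega\{0\}>0$, and by (22) they satisfy the bounds on $\ell'$ in (6).

For a given $\eta$, only finitely many $k$ need the last two arguments. Hence $L_\eta$ and $z_\eta$ can be chosen independently of $k$. ∎
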